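\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pr}[1]{\mbox{\sl #1}}
\begin{document}
\title{Termination of logic programs on open-ended input: lower bounds for weakly monotone term orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove lower bounds on the term orders that acceptability needs when the input of a logic program is a list with an unbound tail. The bounds concern weakly monotone orders. They hold for every definite program that recognises a given language, for all valid interargument relations, and for both the rigid and the bounded variant of acceptability.

For matching brackets up to nesting depth $k$, the least number of natural-valued norms is exactly $k$, and no total order works if $k\geq 2$. For unbounded depth no well-quasi-order works, although a simple well-founded order does. Finally, for every recursive ordinal $\alpha$ there is a language that can be handled by a well-quasi-order, but only by those of maximal order type at least $\alpha$.
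\end{abstract}

\section{Introduction}

A call in a logic program may contain variables that are bound only later. A termination proof has to make sure that these bindings do not undo the decreases it has established. There are two standard ways to do so. The measure may be {\em bounded\/} on the instances of a query~\cite{AP}, or it may be {\em rigid}, that is, constant on the instances of each call~\cite{BCF,DDV}.

Serebrenik and De Schreye~\cite{SD} replaced the numerical measures in such proofs by general term orders, so that the orders of term rewriting could be reused. They also met an obstacle: under a monotone order with the subterm property, only ground terms are rigid~\cite[Corollary~1]{SD}. Their remedy is to require these properties at some argument positions and to ignore the positions that may hold a variable. Later work provides other orders, such as polynomial interpretations~\cite{Polytool} and combinations of typed norms~\cite{Typed}.

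We ask how far a better choice of order can take this approach. The orders just mentioned share two properties. They are {\em weakly monotone\/}: enlarging a subterm weakly enlarges the term or atom around it. They are also {\em well-quasi-orders\/} (wqos): they have no infinite descending chain and no infinite antichain of ground terms. These two properties already rule out the following program.

\begin{example}\label{ex:skip}
Let $l$ be an opening bracket, $r$ a closing bracket and $c$ any other character. The program skips its input up to the first unmatched closing bracket. Equivalently, it parses Polish notation with a binary symbol $l$, a unary symbol $c$ and a constant $r$.
\begin{eqnarray*}
&& q(I)\leftarrow \pr{skip}(I,K).\\
&& \pr{skip}([r|K],K).\\
&& \pr{skip}([c|I],K)\leftarrow \pr{skip}(I,K).\\
&& \pr{skip}([l|I],K)\leftarrow \pr{skip}(I,J),\pr{skip}(J,K).
\end{eqnarray*}
For ground input, the term-size norm proves termination. The program also terminates for $q([l,r,c,r|X])$, and whenever a complete expression is followed by an unbound tail. Such calls arise when an expression is written to a difference list and is read before the list is closed. Here the tail position of the list constructor can be neither ignored, since the recursion runs through it, nor always counted, since it leads to $X$.
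$\hfill\Box$\end{example}

One might hope to get around this by adding a counter or a stack, by specialising predicates, or by finding better interargument relations. Our lower bounds exclude all such repairs, because they depend only on the language being recognised. For weakly monotone orders, arbitrary definite programs and open-ended input, we show the following.
\begin{itemize}
\item No wqo proves any recogniser for the language of Example~\ref{ex:skip} acceptable, in the rigid or in the bounded sense. However, a weakly monotone order that is not a wqo satisfies the sufficient condition of~\cite{SD} for the program above.
\item If the nesting depth is limited to $k$, then $k$ natural-valued norms are necessary and sufficient, and the least maximal order type of a suitable wqo is $\omega^k$. For $k\geq2$ no total order is suitable, whatever its ordinal.
\item No recursive ordinal bounds the maximal order types needed for the languages that wqos can handle.
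\end{itemize}

After the preliminaries we prove a pumping theorem, which turns a loop in the language into a constraint on the order. We apply it to brackets and give the matching upper bounds. We then construct the languages that need large wqos. Earlier lower bounds are discussed in the conclusion.

\section{Preliminaries}
\subsection{Term orders}

By an {\em order\/} we mean a reflexive and transitive relation $\gtrsim$ on terms and atoms whose strict part $>$ is well-founded. The associated equivalence is written $\approx$. An atom $A$ is {\em rigid\/} if $A\approx A\theta$ for all substitutions $\theta$.

\begin{definition}
A sequence $t_0,t_1,\ldots$ is {\em bad\/} if $t_j\not\gtrsim t_i$ whenever $i<j$. An order $\gtrsim$ is
\begin{itemize}
\item {\em weakly monotone\/} if, for ground arguments, $s\gtrsim t$ implies $f(\ldots,s,\ldots)\gtrsim f(\ldots,t,\ldots)$ for every functor or predicate $f$;
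\item {\em total\/} if any two ground terms are comparable;
\item a {\em wqo\/} if there is no infinite bad sequence of ground terms;
\item {\em based on $d$ norms\/} if there are functions $N_1,\ldots,N_d$ from ground terms to $\mathbb N$ such that $s\gtrsim t$ holds whenever $N_j(s)\geq N_j(t)$ for all $j$.
\end{itemize}
\end{definition}

Total orders are wqos. So are orders based on finitely many norms, by Dickson's lemma. These include polynomial and matrix interpretations over $\mathbb N$. By Kruskal's theorem, so are simplification orders over a finite signature, also when they are applied after deleting some argument positions. A finite intersection of wqos is a wqo.

For a set $U$ of ground terms in a wqo, the {\em maximal order type\/} $o(U)$ is the ordinal rank of the root in the tree of finite bad sequences from $U$. It equals the largest order type of a linear extension of $U$ modulo $\approx$~\cite{JP,KT}. We write $o(\gtrsim)$ when $U$ is the set of all ground terms. The componentwise order on $\mathbb N^d$ has maximal order type $\omega^d$~\cite{JP}. Hence $o(\gtrsim)\leq\omega^d$ if $\gtrsim$ is based on $d$ norms.

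\begin{lemma}\label{lem:sum}
If $s\not\gtrsim t$ for all $s\in U_0$ and $t\in U_1$, then $o(U_0\cup U_1)\geq o(U_0)+o(U_1)$.
\end{lemma}
\begin{proof}
A bad sequence from $U_1$ followed by a bad sequence from $U_0$ is bad. By induction on $\beta$, a sequence of rank $\beta$ in the tree for $U_1$ therefore has rank at least $o(U_0)+\beta$ in the tree for $U_0\cup U_1$. \qed
\end{proof}

\subsection{Logic programs}

Programs are finite and definite, and derivations use the left-to-right selection rule (LD-derivations)~\cite{Apt}. For a set $S$ of atomic queries, $\pr{Call}(P,S)$ consists of the atoms selected in their derivations, up to renaming. An interargument relation $R_p$ is {\em valid\/} if it contains every tuple $\bar t$ with $P\models p(\bar t)$.

\begin{definition}\label{def:cert}
An order $\gtrsim$ is a {\em rigid certificate\/} for $P$ and $S$ if
\begin{itemize}
\item every atom in $\pr{Call}(P,S)$ is rigid, and
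\item there are valid interargument relations such that $H\theta>B_i\theta$ whenever $H\leftarrow B_1,\ldots,B_n$ is a clause, the predicates of $H$ and $B_i$ are mutually recursive, and $B_1\theta,\ldots,B_{i-1}\theta$ satisfy their relations.
\end{itemize}
It is a {\em bounded certificate\/} for $P$ and $S$ if
\begin{itemize}
\item for each query in $S$, the descending chains of ground atoms that start at its ground instances have bounded length, and
\item $H>B_i$ whenever $H\leftarrow B_1,\ldots,B_n$ is a ground instance of a clause and $P\models B_1\wedge\ldots\wedge B_{i-1}$.
\end{itemize}
A {\em certificate\/} is an order of either kind.
\end{definition}

The first notion is the sufficient condition for termination of~\cite[Theorem~2]{SD}, with arbitrary valid relations admitted as in~\cite{DS}. The second covers acceptability with bounded queries~\cite{AP}, and also the generalised boundedness proposed in~\cite[Section~7]{SD}. Our lower bounds apply to both notions. Our upper bounds are rigid certificates in the narrower sense of~\cite{SD}, where interargument relations must be expressed by comparisons between terms built from the arguments.

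In the upper bounds we give the order on terms together with a natural number $|A|$ for each atom $A$. Atoms are compared by these levels, and terms are not compared with atoms.

\subsection{Recognisers}

Let $\Sigma$ be a finite set of constants, called {\em letters}. A word $w=a_1\cdots a_n$ is identified with the list $[a_1,\ldots,a_n]$, and $[w|t]$ stands for $[a_1,\ldots,a_n|t]$.

\begin{definition}
Let $L\subseteq\Sigma^*$ be prefix-free. A program $P$ with a unary predicate $q$ is a {\em recogniser\/} for $L$ if $P\models q(w)$ for all $w\in L$, and $P\not\models q(u)$ whenever $u$ is a proper prefix of a word in $L$. A {\em certificate for $L$\/} is a certificate for some recogniser of $L$ and the set of queries
\[S_L=\{q([w|X])\mid w\in L\}.\]
\end{definition}

Nothing is required of a recogniser on other inputs, and it may use any additional predicates and functors. Note that a certificate for $L$ is also one for each subset of $L$.

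\section{A pumping theorem for certificates}

Throughout this section $P$ is a recogniser for $L$, and $x,y,z$ are words such that $y$ is not empty and $xy^iz\in L$ for all $i\geq0$. We first show that $P$ has arbitrarily long computations that read only copies of $y$ after $x$.

Let $\star$ be a new constant, which marks the unread part of the input. A query {\em follows\/} a finite sequence $\pi$ of clauses if it has a possibly incomplete LD-derivation that applies these clauses in this order. Such a derivation is unique up to renaming.

\begin{lemma}\label{lem:tail}
Take an LD-derivation and a term $s$ that shares no variable with it. Replacing $\star$ by $s$ throughout gives an LD-derivation with the same clauses.
\end{lemma}
\begin{proof}
The clauses do not contain $\star$. Make the replacement in the runs of the Martelli--Montanari algorithm that compute the unifiers. An equation $\star=\star$ becomes the trivial equation $s=s$. All other steps remain legal, and solved forms remain solved, because the variables of $s$ are new. So the unifiers remain most general. \qed
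\end{proof}

\begin{lemma}\label{lem:inf}
Let $Q_n=q([xy^n|\star])$. There is an infinite sequence of clauses each finite prefix of which is followed by $Q_n$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ be the set of sequences followed by $Q_n$. By Lemma~\ref{lem:tail} with $s=[y|\star]$, we have $\Pi_n\subseteq\Pi_{n+1}$. The union $\Pi$ of these sets is a finitely branching tree. By K\"onig's lemma it suffices to show that $\Pi$ is infinite.

We use two observations. First, $q(t)$ follows $\pi$ exactly when $V=t$ is solvable together with a finite system of equations that depends only on $\pi$, namely the system for the query $q(V)$. Thus the ground terms $t$ for which $q(t)$ follows $\pi$, if there are any, are the ground instances of one term $s_\pi$.

Second, let $w$ be a word longer than the depth of a term $s$. If $[w|t]$ is an instance of $s$, then $s=[s_1,\ldots,s_m|V]$ with $m<|w|$, where $V$ is a variable and each $s_i$ is a letter or a variable different from $V$. Hence $[w|t']$ is an instance of $s$ for every $t'$.

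Suppose that $\Pi$ is finite. Choose $n$ so that $|xy^n|$ exceeds the depth of every $s_\pi$ for which $\pi$ extends a member of $\Pi$ by one clause. Then all sequences followed by $q(xy^nz)$ belong to $\Pi_n$. Indeed, a shortest counterexample $\pi$ would extend a member of $\Pi_n$ by one clause, and the two observations would make $[xy^n|\star]$ an instance of $s_\pi$.

The query $q(xy^nz)$ has a refutation. The number of atoms left in a derivation depends only on the clauses used, so $Q_n$ has a refutation too. By Lemma~\ref{lem:tail}, so has $q(xy^n)$. This is impossible, since $xy^n$ is a proper prefix of $xy^{n+1}z\in L$. \qed
\end{proof}

For words $u$ and $v$ we write $u\ll v$ if $ut\not\gtrsim vt'$ for all words $t,t'$. That is, no continuation of $u$ is at least as large as any continuation of $v$.

\begin{theorem}\label{thm:pump}
Let $\gtrsim$ be a weakly monotone certificate for $L$. If $y$ is not empty and $xy^iz\in L$ for all $i\geq0$, then $z\ll y^iz$ for all but finitely many $i$.
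\end{theorem}
\begin{proof}
Let $P$ be the recogniser concerned and $\pi$ the sequence of Lemma~\ref{lem:inf}. Every step of a derivation along $\pi$, except the first, selects an atom that was introduced by an earlier step, its parent. The parent relation depends only on $\pi$ and is finitely branching. So there are steps $1=k_0<k_1<\cdots$, each the parent of the next. This is a directed sequence in the sense of Verschaetse~\cite{Ver}.

Choose $n_j$ so that $Q_n$ follows the first $k_j$ clauses of $\pi$ for all $n\geq n_j$. For such $n$, let $A_{j,n}(s)$ be the atom selected in step $k_j$ for $Q_n$, with $\star$ replaced by $s$. By Lemma~\ref{lem:tail}, it is the atom selected in that step for $q([xy^n|s])$.

Consider a ground query that follows the first $k_j$ clauses of $\pi$. To the atoms selected in steps $k_0,\ldots,k_j$, apply all the remaining unifiers and then a common grounding substitution. Call the results $G_0,\ldots,G_j$. For $m<j$, the atom $G_m$ is the head of a ground instance of a clause with $G_{m+1}$ in its body. The body atoms to the left of $G_{m+1}$ have been refuted, so they are consequences of $P$. Therefore $G_m>G_{m+1}$ if the certificate is bounded. The same holds for a rigid certificate if the two predicates are mutually recursive.

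Assume now that for infinitely many $i$ there are words $t_i,t_i'$ with
\begin{equation}\label{eq:low}
zt_i\gtrsim y^izt_i'.
\end{equation}

\begin{enumerate}
\item {\em The certificate is bounded.} Given $j$, take $i\geq n_j$ satisfying (\ref{eq:low}). The construction above and weak monotonicity give
\[q(xzt_i)\gtrsim q(xy^izt_i')=G_0>G_1>\cdots>G_j.\]
Thus arbitrarily long chains start at ground instances of the single query $q([xz|X])\in S_L$, a contradiction.

\item {\em The certificate is rigid.} There is a $j_0$ such that the predicates selected in the steps $k_j$ with $j\geq j_0$ are all mutually recursive. For $n\geq n_j$ put $M_{j,n}=A_{j,n}([z|X])$, where $X$ is a new variable. Since $xy^nz\in L$, this atom is in $\pr{Call}(P,S_L)$. Hence all its ground instances are equivalent.

Let $j\geq j_0$ and $n\geq n_j$. Take $i$ satisfying (\ref{eq:low}) with $n+i\geq n_{j+1}$, and construct $G_0,\ldots,G_{j+1}$ for the query $q(xy^{n+i}zt_i')$. Then $G_j=A_{j,n}(y^izt_i')\delta$ for some grounding substitution $\delta$. Also, $G_{j+1}$ is an instance of $A_{j+1,n+i}(zt_i')$, and hence of $M_{j+1,n+i}$. Applying weak monotonicity at each occurrence of $\star$, we obtain
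\[A_{j,n}(zt_i)\delta\;\gtrsim\;A_{j,n}(y^izt_i')\delta\;=\;G_j\;>\;G_{j+1}.\]
The leftmost atom is a ground instance of $M_{j,n}$. So the ground instances of $M_{j,n}$ are greater than those of $M_{j+1,n+i}$. The argument can be repeated with $(j+1,n+i)$ in place of $(j,n)$. This yields an infinite descending chain, a contradiction. \qed
\end{enumerate}
\end{proof}

Observe that the conclusion does not mention $x$. Constraints that come from different states of a recogniser are thus imposed on the same lists, and can conflict with each other.

\section{Matching brackets}

Let $\Sigma=\{l,c,r\}$. Define the {\em height\/} by $h(l)=1$, $h(c)=0$ and $h(r)=-1$, and extend it additively to words. Let $E$ be the set of words of height $-1$ whose proper prefixes all have non-negative height. This is the language of Example~\ref{ex:skip}. For $k\geq1$, let $E_k$ consist of the words in $E$ whose prefixes all have height less than $k$. Counting the bracket that the last letter closes, these are the words of nesting depth at most $k$. Each $E_k$ is regular.

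\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\gtrsim$ be a weakly monotone order.
\begin{enumerate}
\item If $\gtrsim$ is a certificate for $E_k$ with $k\geq2$, then it is not total.
\item If $\gtrsim$ is a certificate for $E_k$ and a wqo, then $o(\gtrsim)\geq\omega^k$. In particular, it is not based on fewer than $k$ norms.
\item If $\gtrsim$ is a certificate for $E$, then it is not a wqo.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Since $c^*r\subseteq E_k$, Theorem~\ref{thm:pump} gives an $i$ with $r\ll c^ir$. Put $u=c^irr$. Since $l(rl)^*u\subseteq E_k$, the theorem also gives an $m\geq1$ with $u\ll v$, where $v=(rl)^mu$. Thus $u\not\gtrsim v$. But $v$ begins with $r$ and $u$ begins with $c^ir$, so $v\not\gtrsim u$ as well.

\item Let $D_j$ be the set of words of height $-j$ whose prefixes all have height between $-j$ and $0$. We prove by downward induction on $j\leq k$ that
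\[o(v\Sigma^*)\geq\omega^{k-j}\quad\mbox{for every }v\in D_j.\]
The statement then follows by taking $j=0$ and the empty word. For $j=k$ the claim says only that $v\Sigma^*$ is not empty.

Let $j<k$ and $v\in D_j$. Put $y=vcl^j$ and $v_m=y^mvr$ for $m\geq0$. The word $y$ has height $0$, and its prefixes have height between $-j$ and $0$. Hence $v_m$ begins with $v$, belongs to $D_{j+1}$, and satisfies $l^jv_m\in E_k$. Theorem~\ref{thm:pump}, with $x=l^j$ and $z=v_m$, shows that $v_m\ll v_{m'}$ for all large $m'$. So we can choose $m_0<m_1<\cdots$ with $v_{m_a}\ll v_{m_b}$ whenever $a<b$.

Let $U_a=v_{m_a}\Sigma^*$. By the induction hypothesis, $o(U_a)\geq\omega^{k-j-1}$. Lemma~\ref{lem:sum} applies to $U_0\cup\cdots\cup U_{b-1}$ and $U_b$. It gives
\[o(v\Sigma^*)\geq o(U_0\cup\cdots\cup U_b)\geq\omega^{k-j-1}\cdot(b+1)\]
for every $b$, which proves the claim.

\item For each $j\geq0$, apply Theorem~\ref{thm:pump} with $x=l^j$, $y=r^jcl^j$ and $z=r^{j+1}$. We obtain a word $u_j$ that begins with $r^j$ and satisfies $r^{j+1}\ll u_j$. If $j'>j$, then $u_{j'}$ begins with $r^{j+1}$, so $u_{j'}\not\gtrsim u_j$. Thus $u_0,u_1,\ldots$ is an infinite bad sequence. \qed
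\end{enumerate}
\end{proof}

The choice of letters does not matter. Let $L$ be prefix-free and contain $x_0\varphi(E)$, where $x_0$ is a word and $\varphi$ is a non-erasing morphism. Using $x_0\varphi(x)$, $\varphi(y)$ and $\varphi(z)$ in the proof of part~3 shows that no weakly monotone wqo is a certificate for $L$.

\begin{example}
The language of JSON arrays is of this kind. Take for $x_0$ the string \verb|[0|, and map $l$, $c$ and $r$ to the strings ``\verb|,[0|'', ``\verb|,0|'' and ``\verb|]|''.
$\hfill\Box$\end{example}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item $E_k$ has a weakly monotone rigid certificate based on $k$ norms. Its maximal order type is $\omega^k$.
\item The program of Example~\ref{ex:skip} has a weakly monotone rigid certificate for $S_E$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use one construction for both parts, with $k=\infty$ in the second. The norm $N_j$ measures the distance to the $j$-th unmatched closing bracket. Let $N_0$ be identically $0$. For natural numbers $1\leq j\leq k$, let $N_j(l)=2$, $N_j(c)=1$, and $N_j(t)=0$ if $t$ is $r$, $[]$ or a variable. Finally, let
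\[N_j([s|t])=1+N_{\min(j+e(s),k)}(t),\qquad e(s)=\min(N_1(s),2)-1.\]
On letters, $e$ agrees with $h$. Define $s\gtrsim t$ if and only if $N_j(s)\geq N_j(t)$ for all $j$.

By induction on $t$, the value $N_j(t)$ is non-decreasing in $j$. Since $s\gtrsim s'$ implies $e(s)\geq e(s')$, the list constructor is weakly monotone in its first argument. It is clearly so in its second. The levels below are constants or norms of one argument, so the predicates are weakly monotone too.

\begin{enumerate}
\item Take the recogniser with the clauses $q(I)\leftarrow p_1(I)$ and $p_0(I)$, together with
\[p_j([a|I])\leftarrow p_{j+h(a)}(I)\qquad(a\in\Sigma,\;1\leq j\leq k,\;j+h(a)\leq k).\]
Let $|q(s)|=0$ and $|p_j(s)|=N_j(s)$. In each displayed clause the level drops by one under every substitution. The calls to $p_j$ have the form $p_j([v|X])$, where $uv\in E_k$ and $j=1+h(u)$. Then $N_j([v|t])=|v|$ for every term $t$, so these calls are rigid. The order is based on $k$ norms, and Theorem~\ref{thm:lower} shows that its maximal order type is exactly $\omega^k$.

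\item We first check well-foundedness. If $t=[s_1,\ldots,s_n|t_0]$ and $t_0$ is not a list cell, then $N_j(t)=n+N_1(t_0)$ for all $j>n$. Call this value $M$. Every $t'$ with $t\gtrsim t'$ has all its norms bounded by $M$. Hence its spine has at most $M$ cells, and its norms are constant for $j>M$. So only finitely many equivalence classes lie below $t$.

Let $|q(s)|=0$, $|\pr{skip}(s,t)|=N_1(s)$ and
\[R_{\pr{\scriptsize skip}}=\{(s,t)\mid s\gtrsim[r|t]\}.\]
The relation says that $N_j(s)\geq1+N_{j-1}(t)$ for all $j\geq1$. It holds for the fact, and it is preserved by the clause for $c$ because $N_j([c|s])=1+N_j(s)$. For the last clause, if $(s,u)$ and $(u,t)$ satisfy it, then
\[N_j([l|s])=1+N_{j+1}(s)\geq2+N_j(u)\geq3+N_{j-1}(t).\]
So the relation is valid. The three required decreases are $N_1([c|s])>N_1(s)$, then $N_1([l|s])=1+N_2(s)>N_1(s)$, and finally $N_1([l|s])\geq2+N_1(u)$ when $(s,u)$ satisfies the relation.

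Every $w\in E$ has one of the forms $r$, $cw'$ and $lw'w''$, with $w',w''\in E$. By induction on $|w|$, a call $\pr{skip}([wv|X],V)$ has the single answer $V=[v|X]$ and makes only calls of the same form. Since $N_1([w|t])=|w|$ for every $t$, all these calls are rigid. \qed
\end{enumerate}
\end{proof}

Both assumptions behind Theorem~\ref{thm:lower}(3) are needed. If the input lists are closed, term size is a certificate. If weak monotonicity is dropped, we can keep the levels and the relation above and compare terms by $N_1$ alone. This gives a total certificate in the sense of Definition~\ref{def:cert}.

\section{Languages that need large well-quasi-orders}

Theorems~\ref{thm:lower} and~\ref{thm:upper} leave open whether wqos can do more than finite families of norms. We now show that they can, and that every recursive ordinal is exceeded.

Let $\rhd$ be an irreflexive primitive recursive relation on $\mathbb N$, and let $\Sigma=\{a,b,c\}$. For a non-empty sequence $\sigma=(m_1,\ldots,m_n)$ of numbers, put $\langle\sigma\rangle=b^{m_1}c\cdots b^{m_n}c$. The word $a^n\langle\sigma\rangle$ is a {\em record}. It is {\em final\/} if $\sigma$ is {\em descending}, that is, if $m_1\rhd\cdots\rhd m_n$. Let $\mathcal Z$ be the set of final records and $\mathcal Y$ the set of all other records. No record is a proper prefix of another, so the language
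\[L_\rhd=\mathcal Y^*\mathcal Z\]
is prefix-free. A recogniser for it reads records until it meets a final one.

To build a certificate we extend the norm that counts letters up to the first occurrence of a given symbol, used in~\cite{BCF} for the program {\sl turn}. For a set $F$ of non-empty words, let $\lambda_F(u)$ be the length of the longest prefix of $u$ that has no factor in $F$. Define
\[u\gtrsim_F v\quad\mbox{if and only if}\quad\lambda_F(wu)\geq\lambda_F(wv)\mbox{ for all words }w.\]
Clearly $u\gtrsim_Fv$ implies $wu\gtrsim_Fwv$.

\begin{lemma}\label{lem:wqo}
Suppose that every infinite word has only finitely many prefixes that are suffixes of words in $F$. Then $\gtrsim_F$ is a wqo on $\Sigma^*$.
\end{lemma}
\begin{proof}
Let $u_0,u_1,\ldots$ be words. If one of them is repeated, the sequence is not bad. Otherwise K\"onig's lemma gives an infinite word $\xi$ each prefix of which begins infinitely many $u_i$. Choose a prefix $p$ of $\xi$ such that no longer prefix of $\xi$ is a suffix of a word in $F$, and such that $p$ has a factor in $F$ if $\xi$ has one. Take $i$ such that $u_i$ begins with $p$. Then take $j>i$ such that $u_j$ begins with the first $|u_i|$ letters of $\xi$.

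Let $w$ be a word. If $wp$ has a factor in $F$, then $\lambda_F(wu_j)=\lambda_F(wp)=\lambda_F(wu_i)$. If not, the choice of $p$ implies that $w\xi$ has no factor in $F$. In that case $\lambda_F(wu_j)\geq|w|+|u_i|\geq\lambda_F(wu_i)$. Hence $u_j\gtrsim_Fu_i$. \qed
\end{proof}

\begin{theorem}\label{thm:ord}
Some weakly monotone wqo is a certificate for $L_\rhd$ if and only if $\rhd$ is well-founded. In that case the certificate can be chosen rigid, and every weakly monotone wqo $\gtrsim$ that is a certificate for $L_\rhd$ has $o(\gtrsim)$ at least the $\rhd$-rank of each number.
\end{theorem}
\begin{proof}
($\Rightarrow$) Let $\sigma$ be a descending sequence of length $n$ with last element $m$, and let $m\rhd m'$. Then $y=a^{n+1}\langle\sigma,m\rangle$ is in $\mathcal Y$, by irreflexivity, and $z=a^{n+1}\langle\sigma,m'\rangle$ is in $\mathcal Z$. By Theorem~\ref{thm:pump}, $z\ll y^iz$ for some $i\geq1$. Write $y^iz=a^{n+1}u$, so that $u$ begins with $\langle\sigma\rangle$.

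No word $\langle\sigma,m'\rangle t$ satisfies $\langle\sigma,m'\rangle t\gtrsim u$, since weak monotonicity would give $zt\gtrsim y^iz$. Lemma~\ref{lem:sum}, with $U_1=\{u\}$, yields
\[o(\langle\sigma\rangle\Sigma^*)>o(\langle\sigma,m'\rangle\Sigma^*).\]
So $\rhd$ is well-founded. By induction on the rank of $m$, the ordinal $o(\langle\sigma\rangle\Sigma^*)$ is at least this rank.

\medskip\noindent
($\Leftarrow$) Consider the following recogniser.
\begin{eqnarray*}
&& q(I)\leftarrow\pr{rec}(I,\mathit{Ms},K),\pr{final}(\mathit{Ms}).\\
&& q(I)\leftarrow\pr{next}(I,K),q(K).\\
&& \pr{next}(I,K)\leftarrow\pr{rec}(I,\mathit{Ms},K),\pr{other}(\mathit{Ms}).\\
&& \pr{rec}([a|I],[M],K)\leftarrow\pr{num}(I,M,K).\\
&& \pr{rec}([a|I],[M|\mathit{Ms}],K)\leftarrow\pr{rec}(I,\mathit{Ms},J),\pr{num}(J,M,K).\\
&& \pr{num}([c|K],0,K).\\
&& \pr{num}([b|I],\pr{succ}(M),K)\leftarrow\pr{num}(I,M,K).
\end{eqnarray*}
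The predicate {\sl rec\/} removes one record and returns its numbers in reverse order. The predicates {\sl final\/} and {\sl other\/} test that the record is, respectively is not, final. They traverse the list and evaluate $\rhd$ by the usual clauses for composition and primitive recursion. Each auxiliary predicate of these tests is either non-recursive, or recurses on a proper subterm of its first argument, which is ground in every call.

\begin{enumerate}
\item {\em The order.} Let $F=c\mathcal Z$. Suppose that infinitely many prefixes of an infinite word $\xi$ are suffixes of words in $F$. Then $\xi$ contains $c$ infinitely often, and after its second $c$ it has the form $b^{m_1}cb^{m_2}c\cdots$ with $m_1\rhd m_2\rhd\cdots$. This contradicts well-foundedness. So Lemma~\ref{lem:wqo} applies to $F$. It also applies to $\{c\}$.

For a term $t$, let $\hat t$ be the longest word $w$ such that $t$ has the form $[w|t']$. Define $s\gtrsim t$ by the following three conditions:
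\begin{itemize}
\item $s$ and $t$ are the same letter, or neither of them is a letter;
\item $s$ has at least as many symbols as $t$;
\item $\hat s\gtrsim_F\hat t$ and $\hat s\gtrsim_{\{c\}}\hat t$.
\end{itemize}
This is a finite intersection of wqos. The word associated with $[s|t]$ is $s\hat t$ if $s$ is a letter, and is empty otherwise. Together with the first condition, this shows that the list constructor is weakly monotone. So is {\sl succ}, since its values are not letters and have the empty word.

Let $|q(s)|=\lambda_F(c\hat s)$. Atoms of {\sl rec\/} and {\sl num\/} with first argument $s$ have level $\lambda_{\{c\}}(\hat s)$. For the recursive predicates of the tests, the level is the size of the first argument. All other levels are $0$. These levels are weakly monotone.

\item {\em Rigidity.} Let $w\in L_\rhd$ begin with the record $a^n\langle m_1,\ldots,m_n\rangle$. From $q([w|X])$, the predicate {\sl rec\/} is called after each of the prefixes $a^i$ with $0\leq i\leq n$. For $i=n$ it fails. For $i<n$ it has one answer, which consumes the first $n-i$ numbers. It follows that {\sl rec\/} and {\sl num\/} are called only at positions inside the record. Their input therefore contains a $c$ before the unbound tail, and their levels are rigid. The tests receive ground lists.

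The recursive call to $q$ is reached only if the record is not final, and its input is then again $[w'|X]$ with $w'\in L_\rhd$. For every $w\in L_\rhd$ the word $cw$ has a suffix in $F$, so the calls to $q$ are rigid.

\item {\em Interargument relations.} Let
\[R_{\pr{\scriptsize next}}=\{(s,t)\mid[c|s]\gtrsim[c,c|t]\},\]
and let all other relations be universal. If $P\models\pr{next}(s,t)$, then $s=[y|t]$ with $y\in\mathcal Y$. For $[c|s]$ and $[c,c|t]$, all conditions of the order except the one for $F$ are immediate. It remains to show that $\lambda_F(wcy\hat t)\geq\lambda_F(wcc\hat t)$ for every word $w$.

If $wc$ has a factor in $F$, the two sides are equal. Assume that it has none. Each word of $F$ begins with $ca$ and contains $ca$ nowhere else. In $wcy\hat t$, an occurrence of such a word cannot start inside $w$: it would have to extend into $y$, which begins with $a$. It cannot start at the displayed $c$, since $y$ is not final. It cannot start in $y$ before the last letter, since $y$ does not contain $ca$. The last letter of $y$ is $c$, and so
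\[\lambda_F(wcy\hat t)=|w|+|y|+\lambda_F(c\hat t)\geq|w|+1+\lambda_F(c\hat t)\geq\lambda_F(wcc\hat t).\]
Thus the relation is valid.

\item {\em Decreases.} If $(s,t)$ satisfies $R_{\pr{\scriptsize next}}$, then
\[|q(s)|=\lambda_F(c\hat s)\geq\lambda_F(cc\hat t)=1+|q(t)|,\]
because no word of $F$ begins with $cc$. The recursive calls of {\sl rec\/} and {\sl num\/} remove a letter other than $c$, so their level drops by one. The recursive calls of the tests decrease the size of the first argument. \qed
\end{enumerate}
\end{proof}

\begin{corollary}
For every recursive ordinal $\alpha$ there is a language that has a weakly monotone wqo as a rigid certificate, but has no weakly monotone wqo of maximal order type less than $\alpha$ as a certificate.
\end{corollary}
\begin{proof}
Every recursive linear order has a polynomial-time, hence primitive recursive, copy~\cite{Gri}. Let $\rhd$ be the ``greater than'' relation of such a copy of $\alpha+\omega$. Some number has rank $\alpha$, and Theorem~\ref{thm:ord} applies. \qed
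\end{proof}

\section{Conclusion}

We have determined what weakly monotone orders are needed to prove bracket matching acceptable on open-ended input. Each level of nesting costs one norm, two levels force incomparable terms, and unbounded nesting forces an infinite bad sequence. The framework of~\cite{SD} handles all these cases. For unbounded nesting, however, its implementation cannot be completed by adding further weakly monotone wqos to the library of orders, or by first transforming the program into another definite recogniser.

The earlier negative results known to us concern a fixed program or a fixed format of measure. Corollary~1 of~\cite{SD} assumes monotonicity and the subterm property at every position. De Schreye and Serebrenik~\cite[Example~6]{DS} give a terminating two-clause program without a rigid certificate; unfolding removes its recursion. Dershowitz et al.~\cite{DLSS} observe that no linear norm handles repeated differentiation, a program for which a polynomial norm suffices~\cite{Polytool}. Ben-Amram and Lee~\cite{BL} prove lower bounds on the size of ranking functions of a prescribed form for size-change instances. In contrast, Theorems~\ref{thm:lower} and~\ref{thm:ord} range over all definite programs for a task, and assume no syntactic form for the order.

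Two related ideas should be mentioned. Schneider-Kamp et al.~\cite{SGST} use infinite terms to account for unbound variables, and Lemma~\ref{lem:inf} can be read as a statement about the infinite input $xyyy\cdots$. The order $\gtrsim_F$ is a one-sided order in the style of Nerode. The connection between monotone wqos on words and regularity is due to Ehrenfeucht, Haussler and Rozenberg~\cite{EHR}, and de Luca and Varricchio~\cite{LV} showed that one-sided wqos reach beyond the regular languages.

Our lower bounds do not cover orders that fail to be weakly monotone, as interpretations with negative coefficients may. Nor do they cover programs with non-logical tests such as {\sl var\/}, or termination methods that yield no certificate in the sense of Definition~\ref{def:cert}. For automation, the order of Theorem~\ref{thm:upper}(2) suggests a possible extension: it is an infinite family of norms given by one recurrence, with a counter as index. We leave open whether such families can be inferred by the constraint-based methods of~\cite{DDV,SD}.

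\end{document}
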